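# The Optimal Linear Rate for Nonconvex Composite Optimization under Error Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast first-order methods can solve nonconvex composite problems that satisfy an error bound. Let $\mathcal L$ be the Lipschitz constant of the gradient of the smooth term, $\mu$ its nonconvexity modulus, and $\kappa$ the error bound constant. We give a proximal gradient method that uses none of these constants and, under the Luo–Tseng conditions, converges R-linearly with factor $\exp(-\Omega(1/\mathcal K))$ per gradient evaluation, where
$$\mathcal K=\sqrt{\mathcal L\kappa}\,(1+\mu\kappa)^{3/2}.$$
We prove that no deterministic first-order method has a better dimension-free guarantee, for any $\mu\in[0,\mathcal L]$. More generally, for every error bound to the solution set with a nondecreasing modulus $\phi$ such that $\phi(s)/s$ is nonincreasing, we prove upper and lower bounds that agree up to absolute constants. The same method, with no change of parameters, retains the optimal rate on convex problems and converges globally without an error bound.

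*2020 Mathematics Subject Classification.* 90C26, 90C60, 65Y20.

*Key words and phrases.* Nonconvex composite optimization, error bound, linear convergence, parameter-free method, lower complexity bound.

## 1. Introduction

We study the problem
$$\min_{x\in\mathcal X}\ f(x)+p(x),\tag{1}$$
in which $\mathcal X\subset\mathbb R^n$ is closed and convex, $f$ is smooth and may be nonconvex, and $p$ is proper, closed and convex on $\mathcal X$. Put $h=p+\delta_{\mathcal X}$, where $\delta_{\mathcal X}$ is the indicator function, and write
$$F=f+h,\qquad \partial F=\nabla f+\partial h,\qquad r(x)=\operatorname{dist}(0,\partial F(x)).$$
The set of stationary points is $\Omega^*=\{x:0\in\partial F(x)\}$, and the set of minimizers is $\mathcal X^*$. We denote by $\mathcal L$ a Lipschitz constant of $\nabla f$, and by $\mu\in[0,\mathcal L]$ a number for which $f+\frac\mu2\|\cdot\|^2$ is convex.

Accelerated methods that handle convex and nonconvex instances of (1) together were developed in [5, 6]. Linear convergence without strong convexity is commonly derived from the conditions of Luo and Tseng [13]: an error bound $\operatorname{dist}(x,\Omega^*)\le\kappa r(x)$ and a separation of stationary values. Wen, Chen and Pong [18] used these conditions to analyze extrapolated proximal gradient steps.

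Our starting point is the method UPG-E of Zhang and Zhang [20], which brings these two lines together. It converges globally and has the rate $\mathcal O(1/k^2)$ on convex problems when it is not restarted. By [20, Theorem 4.3], it converges R-linearly under the Luo–Tseng conditions if it is restarted, or detects nonconvexity, or $p$ is strongly convex. That theorem does not quantify the rate. Moreover, for a general convex problem, the optimal sublinear rate and the linear rate are proved for different parameter settings.

Some quantitative results are known. The error bound yields a Polyak–Łojasiewicz (PL) inequality with constant of order $\kappa(1+\mu\kappa)$; see [12]. The proximal gradient method therefore halves the error in $\mathcal O(\mathcal L\kappa(1+\mu\kappa))$ steps. Gradient descent is optimal on PL classes [14, 19], but those lower bounds do not identify the joint dependence on $\mathcal L$, $\mu$ and $\kappa$. For convex problems, optimal adaptation to unknown growth was recently obtained in [7, 10]. Accelerated local rates are also known near minimizers of $C^2$ functions with the PL property [4].

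Without an error bound, accelerated proximal point schemes find an $\epsilon$-stationary point in about $\sqrt{\mathcal L\mu}\,\Delta/\epsilon^2$ evaluations, where $\Delta$ is the initial gap [8, 9, 16]. This order is optimal [21]. Lan, Ouyang and Zhang [11] removed the logarithmic factors for smooth problems without knowing the constants, and their parameter-free convex scheme was extended to composite problems in [17].

We find the optimal rate under an error bound for the whole range $0\le\mu\le\mathcal L$. Define
$$\mathcal K(\kappa)=\sqrt{\mathcal L\kappa}\,(1+\mu\kappa)^{3/2}.\tag{2}$$
Our results are the following.

* Under the Luo–Tseng conditions, and without any of the three extra alternatives of [20], our method converges with factor $\exp(-\Omega(1/\mathcal K(\kappa)))$ per gradient evaluation (Theorem 4.2). This improves the proximal gradient estimate by the factor $\sqrt{\mathcal L\kappa/(1+\mu\kappa)}$.
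* Under a general error bound $\operatorname{dist}(x,\mathcal X^*)\le\phi(r(x))$, it reduces the residual from $s_0$ to $\epsilon$ at a cost of order
$$\mathcal T(\epsilon)=\int_\epsilon^{s_0}\mathcal K\Big(\frac{\phi(s)}s\Big)\frac{ds}s,\tag{3}$$
apart from the additive cost of estimating $\mathcal L$ (Theorem 4.4).
* Both orders are optimal among deterministic first-order methods with dimension-free guarantees, even if all constants are supplied and $h=0$ (Theorems 5.1 and 5.4).

In particular, the optimal cost of one halving is of order $\sqrt{\mathcal L\kappa}$ as long as $\mu\le1/\kappa$. Beyond that point it grows like $\mu^{3/2}$, and it reaches $(\mathcal L\kappa)^2$ at $\mu=\mathcal L$. To our knowledge this characterization is new. The algorithm is assembled from known components, which are credited below.

Section 2 describes the method, and Section 3 proves its global convergence. Section 4 establishes the rates under error bounds. Section 5 proves the lower bounds, and Section 6 concludes.

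Throughout, $C$ denotes a positive absolute constant that may change between occurrences. We write $A\lesssim B$ for $A\le CB$, and $A\asymp B$ when both $A\lesssim B$ and $B\lesssim A$.

## 2. Algorithm description

Write $\ell_x(y)=f(x)+\langle\nabla f(x),y-x\rangle$. The following assumption is in force throughout.

**Assumption 2.1.** The gradient $\nabla f$ is $\mathcal L$-Lipschitz on $\mathcal X$, and $f(y)\ge\ell_x(y)-\frac\mu2\|y-x\|^2$ for $x,y\in\mathcal X$, where $0\le\mu\le\mathcal L$. In addition, $\overline F:=\inf F>-\infty$.

It follows that $F+\frac\mu2\|\cdot\|^2$ is convex and that
$$F(y)\ge F(x)+\langle v,y-x\rangle-\tfrac\mu2\|y-x\|^2\qquad\text{for }v\in\partial F(x).\tag{4}$$

Alg. 1 attempts a proximal point step with regularization $\lambda=4^{-j}L$, where $L$ is an estimate of $\mathcal L$.

> **Alg. 1. The trial step $(y,w)=\operatorname{Trial}(x,L,j)$**
>
> Set $\lambda=4^{-j}L$ and $u_0=c_0=x$.
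>
> For $i=0,\dots,j$:
>
> 1. Set $\tau_i=4^i\lambda$, $N_i=64\cdot2^{j-i}$ and $y_0=z_0=u_i$. If $i\ge1$, set $c_i=(c_{i-1}+3u_i)/4$.
> 2. For $k=1,\dots,N_i$, with $\beta_k=2/(k+1)$ and $\gamma_k=4L/k$, compute
> $$\begin{aligned}\hat y_k&=(1-\beta_k)y_{k-1}+\beta_kz_{k-1},\\ z_k&=\arg\min_z\big\{\ell_{\hat y_k}(z)+h(z)+\tfrac{\tau_i}2\|z-c_i\|^2+\tfrac{\gamma_k}2\|z-z_{k-1}\|^2\big\},\\ y_k&=(1-\beta_k)y_{k-1}+\beta_kz_k.\end{aligned}$$
> 3. Set $u_{i+1}=y_{N_i}$.
>
> With $u=u_{j+1}$, return the minimizer $y$ of
> $$M(z)=\ell_u(z)+h(z)+\tfrac L2\|z-c_j\|^2+\tfrac L2\|z-u\|^2$$
> and $w=\nabla f(y)-\nabla f(u)+L(c_j-y)+L(u-y)$.

The optimality condition for $y$ gives $w\in\partial F(y)$. We call a trial *regular* if $\|\nabla f(y)-\nabla f(u)\|\le L\|y-u\|$ and if
$$f(b)\le\ell_a(b)+\tfrac L2\|b-a\|^2$$
holds for $(a,b)=(u,y)$ and for all pairs $(a,b)=(\hat y_k,y_k)$. Regularity can be checked, and it is automatic when $L\ge\mathcal L$.

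> **Alg. 2. The unified method**
>
> Given $x_0$, $v_0\in\partial F(x_0)$ and $L_0>0$, set $L=L_0$, $s=\|v_0\|$ and $t=j=0$.
>
> While $v_t\ne0$:
>
> 1. Set $\lambda=4^{-j}L$ and $(y,w)=\operatorname{Trial}(x_t,L,j)$.
> 2. Accept the trial if it is regular and
> $$F(y)+\tfrac\lambda2\|y-x_t\|^2\le F(x_t),\qquad \|w\|\le2\lambda\|y-x_t\|\le8\|v_t\|.\tag{5}$$
> 3. If it is accepted, set $(x_{t+1},v_{t+1},\lambda_t)=(y,w,\lambda)$ and increase $t$ by one. Then set $(s,j)=(\|w\|,0)$ if $\|w\|\le s/2$, and increase $j$ by one otherwise.
> 4. If it is rejected, double $L$ when the trial is irregular or $j=0$. After every rejection, set $j=0$.

Three remarks on the method are in order.

First, all evaluations take place in $\operatorname{dom}h$. An initial pair $(x_0,v_0)$ is supplied by one proximal gradient step from any point of $\mathcal X$. We assume $L_0\le\mathcal L$, which holds for any positive secant estimate.

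Second, a trial with index $j$ uses at most $2^{j+7}$ gradients. The numbers of function and proximal evaluations are of the same order, so we measure cost in gradients.

Third, the inner iteration is that of Auslender and Teboulle [2]. The increasing regularization with averaged centers is the accumulative regularization of [11], which goes back to [1]. Tests similar to (5) appear in [8, 16]. We keep the regularizer inside the proximal subproblem, which prevents the distance to any solution from increasing when $f$ is convex. We also reset $j$ repeatedly, so that the cost at one residual level does not depend on the regularization used at earlier levels.

## 3. Global convergence

We begin with one stage of Alg. 1.

**Lemma 3.1.** *Consider stage $i$ of a regular trial. Put $\tau=\tau_i$, $Q=\frac\tau2\|\cdot-c_i\|^2$ and $\Phi=F+Q$.*

*(i) If $\tau\ge2\mu$, then $\Phi(u_{i+1})\le\Phi(z)+\frac{\tau}{1024}\|z-u_i\|^2$ for all $z\in\operatorname{dom}h$.*

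*(ii) If $\mu=0$ and $x^*\in\mathcal X^*$, then $\|u_{i+1}-x^*\|\le R:=\max\{\|u_i-x^*\|,\|c_i-x^*\|\}$.*

*Proof.* Fix $k$ and omit it from $\beta_k,\gamma_k,\hat y_k$. Regularity and convexity of $h$ give
$$F(y_k)\le(1-\beta)(\ell_{\hat y}+h)(y_{k-1})+\beta(\ell_{\hat y}+h)(z_k)+\tfrac L2\|y_k-\hat y\|^2.$$
The function minimized by $z_k$ is $(\gamma+\tau)$-strongly convex. Also $y_k-\hat y=\beta(z_k-z_{k-1})$ and $\gamma\ge2L\beta$. Comparing $z_k$ with $z$ therefore yields
$$\begin{aligned}&F(y_k)+\beta Q(z_k)+\tfrac{\beta\tau}2\|z-z_k\|^2+\tfrac L2\|y_k-\hat y\|^2\\&\quad\le(1-\beta)F(y_{k-1})+\beta\Phi(z)+\tfrac{4L}{k(k+1)}\big(\|z-z_{k-1}\|^2-\|z-z_k\|^2\big)+E,\end{aligned}\tag{6}$$
where $E=\frac\mu2\big[(1-\beta)\|y_{k-1}-\hat y\|^2+\beta\|z-\hat y\|^2\big]$.

(i) With $V=\beta(1-\beta)\|z_k-y_{k-1}\|^2$, we have the identities
$$(1-\beta)\|y_{k-1}-\hat y\|^2+\beta\|z_k-\hat y\|^2=V+\|y_k-\hat y\|^2,$$
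$$\beta Q(z_k)=Q(y_k)-(1-\beta)Q(y_{k-1})+\tfrac\tau2V.$$
The first, together with $\|z-\hat y\|^2\le2\|z-z_k\|^2+2\|z_k-\hat y\|^2$, gives
$$E\le\mu\big(V+\|y_k-\hat y\|^2+\beta\|z-z_k\|^2\big).$$
Since $2\mu\le\tau\le L$, the second identity and (6) now imply
$$\Phi(y_k)-\Phi(z)\le(1-\beta)(\Phi(y_{k-1})-\Phi(z))+\tfrac{4L}{k(k+1)}\big(\|z-z_{k-1}\|^2-\|z-z_k\|^2\big).$$
Multiply by $k(k+1)$ and sum. The claim follows from $4L/N_i^2=\tau/1024$.

(ii) Take $z=x^*$ in (6), where now $E=0$ and $Q(x^*)\le\tau R^2/2$. Let $S_k=\sum_{l=1}^k l(\|z_l-x^*\|^2-R^2)$. Multiplying (6) by $k(k+1)$, summing, and using $F(y_k)\ge F(x^*)$, we obtain
$$\tau S_k\le4L(R^2-\|z_k-x^*\|^2)=-\tfrac{4L}k(S_k-S_{k-1}).$$
As $S_0=0$, induction gives $S_k\le0$. Since $y_k=\sum_{l\le k}lz_l/\sum_{l\le k}l$, Jensen's inequality finishes the proof. □

The first part of the next lemma adapts the argument of [11, Section 2] to the test (5).

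**Lemma 3.2.** *Let $(y,w)$ be the output of a regular trial at $x=x_t$.*

*(i) If $\lambda\ge2\mu$, the trial is accepted.*

*(ii) If $\mu=0$, then $\|y-x^*\|\le\|x-x^*\|$ for every $x^*\in\mathcal X^*$.*

*Proof.* (i) Define
$$\Phi_i=F+\tfrac\lambda2\|\cdot-x\|^2+\sum_{l=1}^i\tfrac{3\tau_{l-1}}2\|\cdot-u_l\|^2.$$
This function differs from $F+\frac{\tau_i}2\|\cdot-c_i\|^2$ by a constant and is $(\tau_i/2)$-strongly convex. Let $u_i^*$ be its minimizer and $e_i=\|u_i-u_i^*\|$. Lemma 3.1(i), applied with $z=u_i$ and with $z=u_i^*$, gives
$$\Phi_i(u_{i+1})\le\Phi_i(u_i),\qquad\|u_{i+1}-u_i^*\|\le e_i/16.$$
Adding $\Phi_{i+1}(u_{i+1}^*)\le\Phi_{i+1}(u_i^*)$ and $\Phi_i(u_i^*)\le\Phi_i(u_{i+1}^*)$ shows that $e_{i+1}\le\|u_{i+1}-u_i^*\|$. Hence $e_i\le16^{-i}e_0$.

Regularity and the $2L$-strong convexity of $M$ give
$$\Phi_j(y)\le\Phi_j(u)-L\|y-u\|^2.\tag{7}$$
Since $\Phi_{i+1}(u_{i+1})=\Phi_i(u_{i+1})$, we conclude that $\Phi_0(y)\le\Phi_j(y)\le\Phi_0(x)$. This is the first test in (5).

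By (7) and Lemma 3.1(i), $\|y-u\|\le e_j/32$. Also $\|u_i-u_{i+1}\|\le\frac{17}{16}16^{-i}e_0$. Summation gives $\|u_i-y\|\le\frac{17}{15}16^{-i}e_0$ for $1\le i\le j+1$. In particular,
$$\|x-y\|\ge\|x-u_1\|-\|u_1-y\|\ge\big(\tfrac{15}{16}-\tfrac{17}{240}\big)e_0\ge e_0/2.$$
From $L(c_j-y)=\lambda(x-y)+\sum_{i=1}^j3\tau_{i-1}(u_i-y)$ we obtain
$$\begin{aligned}\|w\|&\le\lambda\|x-y\|+2L\|y-u\|+\sum_{i=1}^j3\tau_{i-1}\|u_i-y\|\\&\le\lambda\|x-y\|+\big(\tfrac1{16}+\tfrac{17}{60}\big)\lambda e_0\le2\lambda\|x-y\|.\end{aligned}$$
Finally, the first test and (4) give $\frac{\lambda-\mu}2\|y-x\|\le\|v_t\|$. This implies the last inequality in (5).

(ii) Let $R=\|x-x^*\|$. By Lemma 3.1(ii) and induction, all $u_i$ and $c_i$ lie within distance $R$ of $x^*$. Hence
$$\overline F\le F(y)\le M(y)\le M(x^*)-L\|y-x^*\|^2\le\overline F+LR^2-L\|y-x^*\|^2.\qquad\square$$

By Lemma 3.2(i), $L$ is never doubled once $L\ge2\mathcal L$. Thus $L\le4\mathcal L$ throughout, and there are at most
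$$J_0:=2+\log_2(\mathcal L/L_0)$$
doublings. Put $d_t=\|x_{t+1}-x_t\|$. The tests (5) imply
$$\lambda_td_t^2\le2\big(F(x_t)-F(x_{t+1})\big),\qquad\|v_{t+1}\|^2\le8\lambda_t\big(F(x_t)-F(x_{t+1})\big).\tag{8}$$

A *phase* consists of the trials made with one value of $s$, which we call its *level*. A phase starts at an iterate with $\|v_t\|=s$, and the next level is at most $s/2$. Each phase splits into *sweeps*, that is, maximal runs of trials with indices $j=0,1,2,\dots$.

**Lemma 3.3.** *Every phase is finite. If a phase of level $s$ decreases $F$ by $\delta$ and doubles $L$ exactly $J$ times, its cost is at most*
$$C\Big(1+J+\frac{\sqrt{\mathcal L\delta}}s+\frac{\sqrt{\mathcal L\mu}\,\delta}{s^2}\Big).\tag{9}$$

*Proof.* Suppose a sweep reaches an index $j\ge1$, and let $\lambda=4^{-j}L$. Its preceding trial was accepted with parameter $4\lambda$ and $\|w\|>s/2$. By (8), the decrease $\delta'$ of $F$ during the sweep satisfies
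$$s^2\le128\lambda\delta'.\tag{10}$$
Since $F$ is bounded below, (10) shows that each sweep is finite and that only finitely many sweeps of the phase reach $j=1$. Every other sweep doubles $L$ or ends the phase. So the phase is finite.

A sweep with last index $j$ costs at most $2^{j+8}$. Suppose it ends in a rejection without doubling. Then $j\ge1$, and $\lambda<2\mu$ by Lemma 3.2(i). Hence (10) gives
$$2^j=\sqrt{L\lambda}/\lambda\lesssim\sqrt{\mathcal L\mu}\,\delta'/s^2.$$
These sweeps together account for the last term of (9).

There are $J+1$ remaining sweeps. Each satisfies $2^j\le1+\sqrt{128L\delta}/s$, again by (10). Their values of $L$ are distinct members of a doubling sequence bounded by $4\mathcal L$. Summing over them gives the other terms. □

We now record the guarantees that need no error bound. Their orders are known [8, 11, 17]; the point is that they hold for the same run as the results of Section 4. Let $N(\epsilon)$ be the cost incurred until $\|v_t\|\le\epsilon$ first holds, and let $t(k)$ be the index of the current iterate after $k$ gradient evaluations. Statements about limits concern runs that do not stop at a stationary point.

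**Theorem 3.4.** *(i) We have $v_t\to0$, and every cluster point of $\{x_t\}$ is stationary. With $\Delta=F(x_0)-\overline F$,*
$$N(\epsilon)\lesssim J_0+\sqrt{\mathcal L\Delta}/\epsilon+\sqrt{\mathcal L\mu}\,\Delta/\epsilon^2.$$
*(ii) Suppose $f$ is convex and $\mathcal X^*\neq\emptyset$, and let $D=\operatorname{dist}(x_0,\mathcal X^*)$. Then $\{x_t\}$ converges to a minimizer, and*
$$N(\epsilon)\lesssim J_0+\sqrt{\mathcal LD/\epsilon},\qquad F(x_{t(k)})-\overline F\lesssim\mathcal LD^2/k^2\quad\text{for }k\ge CJ_0.$$

*Proof.* (i) By (8), $\sum_{t\ge1}\|v_t\|^2\le32\mathcal L\Delta$. Hence $v_t\to0$, and cluster points are stationary because $\partial h$ has a closed graph. The same estimate gives $1\lesssim\sqrt{\mathcal L\Delta}/s$ for every level except the first. Now sum (9) over the levels $s>\epsilon$, which decrease geometrically.

(ii) Take $\mu=0$. By Lemma 3.2(ii), the iterates remain within distance $D$ of the minimizer nearest to $x_0$. Thus $F(x_t)-\overline F\le D\|v_t\|$, and $\delta\le Ds$ in (9). By (5), all levels except the first are at most $16\mathcal LD$. Summing (9) gives the bound on $N(\epsilon)$. Taking $\epsilon=C\mathcal LD/k^2$ and using the monotonicity of $F(x_t)$ gives the bound on the gap. Finally, $\{x_t\}$ has a cluster point in $\mathcal X^*$, and its distance to that point is nonincreasing. □

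## 4. Linear convergence

We use the Luo–Tseng conditions in the following form.

**Assumption 4.1.** (a) There are $\kappa\ge1/\mathcal L$ and $\bar s>0$ such that $\operatorname{dist}(x,\Omega^*)\le\kappa r(x)$ whenever $r(x)\le\bar s$ and $F(x)\le F(x_0)$.

(b) The set $\Omega^*$ is nonempty, and there is $\omega>0$ such that any two points of $\Omega^*$ at distance less than $\omega$ have the same objective value.

Nonexpansiveness of the proximal map gives $\|x-\operatorname{Prox}_{h/\eta}(x-\nabla f(x)/\eta)\|\le r(x)/\eta$. Consequently [20, Assumption 4.1], which bounds the distance by $\sigma$ times this proximal residual, implies ours with $\kappa=\max\{\sigma/\eta,1/\mathcal L\}$. For $h=0$ the two residuals are proportional.

The quantity (2) enters through the following consequence of (9):
$$\text{if }\mathcal L\kappa\ge1\text{ and }\delta\le2\kappa(1+\mu\kappa)s^2,\text{ then the phase costs at most }C(J+\mathcal K(\kappa)).\tag{11}$$

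**Theorem 4.2.** *Suppose Assumption 4.1 holds. Then $\{x_t\}$ converges to some $x^*\in\Omega^*$. There is a constant $A$, depending on the problem and the initialization, such that for all $k$*
$$\|x_{t(k)}-x^*\|+\|v_{t(k)}\|+\sqrt{F(x_{t(k)})-F(x^*)}\le A\exp\Big(-\frac{k}{C\,\mathcal K(\kappa)}\Big).$$

*Proof.* Let $B=2\kappa(1+\mu\kappa)$. Since $v_t\to0$, for large $t$ there is $\bar x_t\in\Omega^*$ with $\|x_t-\bar x_t\|\le2\kappa\|v_t\|<\omega/4$. Applying (4) at $x_t$ and at $\bar x_t$ gives
$$|F(x_t)-F(\bar x_t)|\le B\|v_t\|^2.\tag{12}$$

We first show that $F(\bar x_t)$ is eventually constant. This needs an argument, because a small $\lambda_t$ might allow a long step. The update rules give $\lambda_{t-1}\le4\lambda_t$. By (5),
$$\|v_t\|\le8\lambda_td_{t-1},\qquad d_t\le4\|v_t\|/\lambda_t\le32d_{t-1}.\tag{13}$$
Put $\lambda_*=\min\{L_0,1/(136B)\}$, and consider only $t$ so large that $4\|v_t\|/\lambda_*\le\omega/64$.

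If $\lambda_t\ge\lambda_*$, then $d_t\le\omega/64$. This case occurs infinitely often, since the first accepted trial of each phase has $j=0$.

If $\lambda_t<\lambda_*$ and $d_{t-1}\le\omega/64$, then $d_t\le\omega/2$ by (13). Thus $\|\bar x_{t+1}-\bar x_t\|<\omega$, and $F(\bar x_{t+1})=F(\bar x_t)$. Using (8), (12), (13) and (5), we get
$$d_t^2\le\frac{2B}{\lambda_t}\big(\|v_t\|^2+\|v_{t+1}\|^2\big)\le B\lambda_t(128d_{t-1}^2+8d_t^2)\le\frac{128d_{t-1}^2+8d_t^2}{136}.$$
Hence $d_t\le d_{t-1}\le\omega/64$.

By induction, $d_t\le\omega/64$ for all large $t$. So $F(\bar x_t)$ is eventually equal to a constant $F^*$. By (12) and monotonicity,
$$0\le F(x_t)-F^*\le B\|v_t\|^2\qquad\text{for large }t.\tag{14}$$

Every sufficiently late phase therefore has $J=0$ and $\delta\le Bs^2$. By (11), it costs at most $C\mathcal K(\kappa)$. The level after $k$ evaluations is thus at most a constant times $2^{-k/(C\mathcal K(\kappa))}$.

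It remains to bound the errors by the level. A late phase has at most $C\mathcal K(\kappa)$ trials, each with $2^j\le C\mathcal K(\kappa)$. Hence $\lambda_t\ge L_0/(C\mathcal K(\kappa))^2$. By (8), the length of the path during the phase and all its residuals are $\mathcal O(s)$, with a constant independent of the phase. Since the levels decrease geometrically, $x_t$ converges to a point $x^*$, and $\|x_t-x^*\|=\mathcal O(s)$ during the phase of level $s$. By Theorem 3.4, $x^*\in\Omega^*$. Since $\bar x_t\to x^*$, Assumption 4.1(b) gives $F(x^*)=F^*$. Inequality (14) completes the proof. □

When the error bound refers to the solution set, the estimate becomes nonasymptotic and extends to nonlinear bounds. Call $\phi:(0,s_0]\to(0,\infty)$ a *modulus* if $\phi$ is nondecreasing, $\kappa(s):=\phi(s)/s$ is nonincreasing, and $\mathcal L\kappa(s_0)\ge1$. A modulus is locally Lipschitz and satisfies $\kappa(s/b)\le b\,\kappa(s)$ for $b\ge1$.

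**Assumption 4.3.** The set $\mathcal X^*$ is nonempty and $\|v_0\|\le s_0$. For a modulus $\phi$, we have $\operatorname{dist}(x,\mathcal X^*)\le\phi(s)$ whenever $0<s\le s_0$, $r(x)\le s$ and $F(x)\le F(x_0)$.

**Theorem 4.4.** *Under Assumption 4.3, $N(\epsilon)\lesssim J_0+\mathcal T(\epsilon)$ for $0<\epsilon\le s_0/2$, where $\mathcal T$ is defined in (3).*

*Proof.* By (4), a phase of level $s$ has $\delta\le s\phi(s)+\frac\mu2\phi(s)^2$. By (11), it costs at most $C(J+\mathcal K(\kappa(s)))$. Monotonicity gives
$$\mathcal K(\kappa(s))\ln2\le\int_{s/2}^s\mathcal K(\kappa(\xi))\frac{d\xi}\xi.$$
The intervals $(s/2,s]$ belonging to the levels $s>\epsilon$ are disjoint and lie in $(\epsilon/2,s_0]$. Thus $N(\epsilon)\lesssim J_0+\mathcal T(\epsilon/2)$. Finally, $\mathcal K(\kappa(s/2))\le4\mathcal K(\kappa(s))$ implies $\mathcal T(\epsilon/2)\le5\mathcal T(\epsilon)$. □

For $\phi(s)=\kappa s$ we have $\mathcal T(\epsilon)=\mathcal K(\kappa)\ln(s_0/\epsilon)$. For a Hölder bound $\phi(s)=Hs^\gamma$ with fixed $\gamma\in[0,1)$, $\mathcal T(\epsilon)$ has order
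$$\sqrt{\mathcal LH}\,\epsilon^{-(1-\gamma)/2}+\sqrt{\mathcal L}\,\mu^{3/2}H^2\epsilon^{-2(1-\gamma)}.$$

## 5. Lower bounds

In this section $h=0$. A *deterministic first-order method* chooses each query point as an arbitrary function of the function values and gradients at its earlier queries. It may know $\mathcal L$, $\mu$, $\phi$ and $\epsilon$.

**Theorem 5.1.** *Let $0\le\mu\le\mathcal L$, let $\phi$ be a modulus with $\mathcal L\kappa(s_0)\ge770$, and let $0<\epsilon\le2^{-21}s_0$. For every deterministic first-order method there is a function on a finite-dimensional space, satisfying Assumptions 2.1 and 4.3 with $x_0=0$, on which the method makes at least $\mathcal T(\epsilon)/C$ queries before it queries a point with gradient norm at most $\epsilon$.*

We use the classical device of chain functions and a resisting rotation [3, 15]. The combination of a tridiagonal quadratic with separable nonconvex terms comes from [3], and chains with decreasing scales were used for PL functions in [19]. A convex lower bound for objective gaps that sums over levels appears in [10]. The task here is to obtain a prescribed error bound and a prescribed nonconvexity modulus at the same time.

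Fix a modulus $\phi$ and $\epsilon\le2^{-21}s_0$. A *hard instance of length $T$* consists of a function $f$ on $\mathbb R^n$, a point $a$, and a positive integer $m\le n-T$ with the following properties. Here subscripts of $x$ denote coordinates.

* **(H1)** Assumption 2.1 holds, $0$ minimizes $f$ and is its only stationary point, and $\|\nabla f(a)\|\le s_0$. If $\|\nabla f(x)\|\le s$ with $s\in(0,s_0]$, then $\|x\|\le770\phi(s)$.
* **(H2)** If $k\ge m$ and $x_i=a_i$ for all $i\ge k$, then $\partial_if(x)=0$ for all $i>k$.
* **(H3)** If $x_i=a_i$ for all $i\ge m+T$, then $\|\nabla f(x)\|>\epsilon$.

Put $g(s)=\sqrt{\mathcal L\kappa(s)}\ge1$. Then $\mathcal T(\epsilon)\asymp I_1+I_2$, where
$$I_1=\int_\epsilon^{s_0}g(s)\frac{ds}s,\qquad I_2=\sqrt{\mathcal L}\,\mu^{3/2}\int_\epsilon^{s_0}\kappa(s)^2\frac{ds}s.$$
We treat the two terms separately.

**Lemma 5.2.** *There is a convex hard instance of length $T\gtrsim I_1$.*

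*Proof.* Let $\epsilon'=2^{21}\epsilon$. For $0<R\le\phi(s_0)$ define
$$\varsigma(R)=\min\{s\in[\epsilon',s_0]:\phi(s)\ge R\},\qquad\theta(R)=\frac1{2g(\varsigma(R))}\le\frac12.$$
The function $\theta$ is nondecreasing and bounded away from zero. Set
$$R_1=\phi(s_0),\quad\theta_i=\theta(R_i),\quad R_{i+1}=(1-\theta_i)R_i,\quad a_i=\sqrt{R_i^2-R_{i+1}^2}.$$
Then $R_i\to0$, the $\theta_i$ are nonincreasing, and $a_{i+1}/a_i\le1-\theta_i$.

Let $\underline R=2^{-10}\phi(\epsilon')$, let $q$ be the number of indices with $R_i>\underline R$, and let $m=\lceil1/\theta_1\rceil$. Choose $n\ge\max\{q,m\}$ with $R_{n+1}\le\underline R/2$. Define $f=\frac{\mathcal L}{12}G^2$, where $G\ge0$ and
$$G(x)^2=\sum_{i=2}^ne_i^2+\theta_1^2\sum_{i=1}^mx_i^2+\sum_{i=1}^n(|x_i|-a_i)_+^2,\qquad e_i=x_i-\frac{a_i}{a_{i-1}}x_{i-1}.$$
This function is convex and is minimized at $0$. Its gradient has Lipschitz constant at most $\frac{\mathcal L}6(4+1+1)=\mathcal L$. Property (H2) is immediate, and $\|\nabla f(a)\|\le\frac{\mathcal L}6\theta_1^2R_1\le s_0$.

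*The error bound.* Fix $1\le k\le n$. We have $\|x_{\le m}\|\le G/\theta_1\le G/\theta_k$, and some $l\le m$ satisfies $|x_l|\le G/\sqrt{\theta_1}$. If $k>m$, unroll the recursion $|x_i|\le(1-\theta_k)|x_{i-1}|+|e_i|$ for $l<i\le k$. Young's convolution inequality gives
$$\|(x_l,\dots,x_k)\|\le|x_l|/\sqrt{\theta_k}+G/\theta_k\le2G/\theta_k.$$
In either case $\|x_{\le k}\|\le3G/\theta_k$. The last sum in $G^2$ gives $\|x_{>k}\|\le G+\|a_{>k}\|$. Thus $\|x\|\le4G/\theta_k+\|a_{>k}\|$.

If $\|\nabla f(x)\|\le s$, convexity gives $\frac{\mathcal L}{12}G^2\le s\|x\|$. Substituting this and using the arithmetic–geometric mean inequality, we obtain
$$\|x\|\le768\,s\,\kappa(\varsigma(R_k))+2\|a_{>k}\|.\tag{15}$$
Now let $k$ be the number of $i\le n$ with $R_i>\phi(s)$. If $k\ge1$, then $\varsigma(R_k)\ge s$ and $\|a_{>k}\|\le\phi(s)$, so $\|x\|\le770\phi(s)$. If $k=0$, the inequality $\|x\|\le G+R_1$ gives in the same way $\|x\|\le12s/\mathcal L+2R_1\le14\phi(s)$. Taking $k=n$ in (15) shows that $0$ is the only stationary point. This proves (H1).

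*The length.* If $\|\nabla f(x)\|\le\epsilon$, then (15) with $k=n$ gives $\|x\|\le768\epsilon\kappa(\epsilon')<\underline R/2$. If instead $x_i=a_i$ for all $i\ge q$, then $\|x\|^2\ge R_q^2-R_{n+1}^2>\underline R^2/4$. So (H3) holds with $T=q-m$.

The intervals $[2R_{i+1},2R_i]$, $i\le q$, cover $[2\underline R,R_1]$. The $i$th interval has logarithmic length at most $2\theta_i$, and $\theta(R)\ge\theta_i$ at its points $R\le R_1$. Therefore
$$q\ge\int_{2\underline R}^{R_1}g(\varsigma(R))\frac{dR}R=g(\epsilon')\ln2^9+\int_{\epsilon'}^{s_0}g(s)\frac{\phi'(s)}{\phi(s)}\,ds.$$
In the substitution we used that $\varsigma(\phi(s))=s$ wherever $\phi'(s)>0$. Since $g\phi'/\phi=g/s+2g'$ almost everywhere, $\ln 2^9>6$ and $m\le3g(\epsilon')$, it follows that
$$T\ge g(\epsilon')+\int_{\epsilon'}^{s_0}g(s)\frac{ds}s.$$
Finally, $g(s)\le g(\epsilon')\sqrt{\epsilon'/s}$ on $[\epsilon,\epsilon']$, so the right side is at least $I_1/C$. □

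**Lemma 5.3.** *There is an absolute constant $C_1$ such that, whenever $I_2\ge C_1I_1$, there is a hard instance of length $T\gtrsim I_2$.*

*Proof.* Here $\mu>0$. Put
$$\alpha=\mu/32,\qquad m=\lfloor2\sqrt{\mathcal L/\mu}\rfloor\ge2,\qquad\rho=1-1/m.$$
If $\alpha\kappa(16\epsilon)<1$, then $\mu\kappa(s)\le512$ on $[\epsilon,s_0]$, and so $I_2\lesssim I_1$. A large $C_1$ excludes this case. Let $s_*\in[16\epsilon,s_0]$ be the largest number with $\alpha\kappa(s_*)\ge1$, and put $R=\phi(s_*)\ge s_*/\alpha$.

*The scales.* Let $\zeta_k=2^{-k}s_*$, and let $K\ge4$ be the largest index with $\zeta_K\ge\epsilon$. Put $\phi_k=\phi(\zeta_k)$ for $4\le k\le K$, and $\phi_{K+1}=0$. Define
$$q_k=\Big\lfloor\frac{m\alpha^2(\phi_k^2-\phi_{k+1}^2)}{144\,\zeta_k^2}\Big\rfloor,\qquad T=\sum_{k=4}^Kq_k,\qquad n=m+T.$$
Since $\phi_{k+1}^2/\zeta_k^2=\kappa(\zeta_{k+1})^2/4$ for $k<K$,
$$T\ge\frac{m\alpha^2}{192}\sum_{k=4}^K\kappa(\zeta_k)^2-K.$$
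Here $m\alpha^2\asymp\sqrt{\mathcal L}\mu^{3/2}$, $K\lesssim I_1$, and $\sum_k\kappa(\zeta_k)^2\gtrsim\int_\epsilon^{s_*}\kappa(s)^2\,ds/s$. On $(s_*,s_0]$ we have $\mu\kappa(s)<32$, so this interval contributes at most $CI_1$ to $I_2$. Hence $T\ge I_2/C-CI_1$, and $T\gtrsim I_2$ if $C_1$ is large enough.

Let $\sigma_1\ge\dots\ge\sigma_n$ consist of $m$ copies of $\zeta_4$, followed by $q_k$ copies of $\zeta_k$ for $k=4,\dots,K$. Put $b_i=12\sigma_i/(\alpha\sqrt m)$. By telescoping,
$$\sum_{i>m:\ \sigma_i<s}b_i^2\le\phi(s)^2\qquad(0<s\le s_0).\tag{16}$$
In particular $\|b_{>m}\|\le R$. Also $\|b_{\le m}\|=3s_*/(4\alpha)\le R$.

*The function.* Let $P$ be the $n\times n$ matrix with entries $P_{il}=\frac{1-\rho}{1+\rho}\rho^{|i-l|}$. Direct multiplication shows that $P^{-1}$ is $m^2$ times the tridiagonal matrix with diagonal $(1,1+\rho^2,\dots,1+\rho^2,1)$ and off-diagonal entries $-\rho$. By Gershgorin's theorem, $I\preceq P^{-1}\preceq4m^2I$. Consequently,
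$$\sum_lP_{il}^2=(P^2)_{ii}\le P_{ii}\le1/m.\tag{17}$$
Since $b$ is nonincreasing, we also have
$$\sum_{l<i}P_{il}b_l\ge\frac{\rho(1-\rho^m)}{1+\rho}\,b_i\ge\frac{b_i}6\qquad(i>m).\tag{18}$$

Set $a=Pb$, so that $\|a\|\le2R$. Let $\psi_i\equiv0$ for $i\le m$. For $i>m$, let
$$\psi_i(\xi)=\min\{b_i,\ (b_i+12(\xi-a_i))_+\}.$$
This function vanishes for $\xi\le a_i-b_i/12$ and equals $b_i$ at $\xi=a_i$. Write $\psi(x)=(\psi_i(x_i))_i$ and define
$$f(x)=\frac\alpha2\langle x,P^{-1}x\rangle-\alpha\sum_i\int_0^{x_i}\psi_i(\xi)\,d\xi+\frac{\mathcal L}4\big(\|x-a\|-4R\big)_+^2.$$
Each $\psi_i$ is nondecreasing and $12$-Lipschitz. The curvature of $f$ therefore lies between $-12\alpha\ge-\mu$ and $4m^2\alpha+\mathcal L/2\le\mathcal L$. Since $f$ is also coercive, Assumption 2.1 holds.

From $P^{-1}a=b$ we get $\|\nabla f(a)\|=\alpha\|b_{\le m}\|\le s_0$. Property (H2) follows from the same identity, because $P^{-1}$ is tridiagonal and the gradient of the last term of $f$ is a multiple of $x-a$.

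*Points with $\|x-a\|>4R$.* For such points $\|x\|>2R$ and $\langle x-a,x\rangle\ge\frac13\|x-a\|\|x\|$. As $\|\psi(x)\|\le R$,
$$\|\nabla f(x)\|\ge\frac{\langle\nabla f(x),x\rangle}{\|x\|}>\alpha R+\frac{\mathcal L}6(\|x-a\|-4R)\ge s_*.\tag{19}$$
If $\|\nabla f(x)\|\le s\le s_0$, it follows that $s>s_*$ and $\|x\|\le6R+6s/\mathcal L\le12\phi(s)$.

*Points with $\|x-a\|\le4R$.* For such points
$$x=P\psi(x)+P\nabla f(x)/\alpha.\tag{20}$$
We claim that
$$\|\nabla f(x)\|\le\sigma_i\quad\Longrightarrow\quad\psi_l(x_l)=0\ \text{ for all }l\le i.\tag{21}$$
This is trivial for $i\le m$. Let $i>m$. Since $\sigma_i\le\sigma_{i-1}$, we may assume by induction that $\psi_l(x_l)=0$ for $l<i$. Then (20), (17) and (18) give
$$x_i\le\sum_{l\ge i}P_{il}b_l+\frac{\sigma_i}{\alpha\sqrt m}\le a_i-\frac{b_i}6+\frac{b_i}{12}=a_i-\frac{b_i}{12}.$$
Hence $\psi_i(x_i)=0$, which proves (21).

Now let $\|\nabla f(x)\|\le s$. If $s\le s_*$, then (20), (21) and (16) yield $\|x\|\le\phi(s)+s/\alpha\le2\phi(s)$. If $s>s_*$, then $\|x\|\le6R\le6\phi(s)$. By (19)–(21), a stationary point has $\psi(x)=0$ and hence equals $0$. Since $f$ is coercive, $0$ is its minimizer. This proves (H1).

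Finally, $\epsilon\le\sigma_n\le s_*$. By (19) and (21), $\|\nabla f(x)\|\le\epsilon$ forces $\psi_n(x_n)=0$, and so $x_n\ne a_n$. This proves (H3). □

*Proof of Theorem 5.1.* Apply the two lemmas to the modulus $\phi/770$. This changes $\mathcal T$ only by an absolute factor. We obtain a hard instance with error bound $\phi$ and length $T\gtrsim\mathcal T(\epsilon)$.

Consider $\tilde f(z)=f(a+U^{\mathsf T}z)$, where $U\in\mathbb R^{2n\times n}$ has orthonormal columns. Put $x=a+U^{\mathsf T}z$. Then $\|\nabla\tilde f(z)\|=\|\nabla f(x)\|$, and the distance from $z$ to the minimizers of $\tilde f$ is $\|x\|$. Thus $\tilde f$ satisfies Assumptions 2.1 and 4.3 for every such $U$.

Choose the first $m$ columns arbitrarily. When the method makes its $k$th query $z_k$, with $k\le T$, choose column $m+k$ orthogonal to the earlier columns and to $z_1,\dots,z_k$. After query $T$, choose the remaining columns orthogonal to all $T$ queries. There are always fewer than $2n$ orthogonality constraints.

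The point $x=a+U^{\mathsf T}z_k$ then satisfies
$$x_i=a_i\qquad\text{for all }i\ge m+k.\tag{22}$$
By (H2), the value and gradient at $z_k$ depend only on columns already chosen, so the construction is consistent. By (H3), the first $T$ gradients have norm greater than $\epsilon$. □

Theorem 4.2 allows a problem-dependent prefactor, so its optimality needs a separate statement. Its proof uses no compactness and is valid in a real Hilbert space. In that setting the exponent cannot be improved, whatever prefactor is allowed.

**Theorem 5.4.** *Let $0\le\mu\le\mathcal L$ and $\mathcal L\kappa\ge770$. For every deterministic first-order method on $\ell^2$ there are a function $\tilde f$ satisfying Assumptions 2.1 and 4.1 with these constants, and a number $A>0$, such that the queries $z_k$ obey*
$$\|\nabla\tilde f(z_k)\|\ge A\exp\big(-Ck/\mathcal K(\kappa)\big)\qquad\text{for all }k\ge1.$$

*Proof.* Put $\kappa'=\kappa/770$, $\phi(s)=\kappa's$ and $s_0=1$. We use the preceding constructions with $n=\infty$. In $\ell^2$ the choice of columns can be continued indefinitely, so (22) holds for every $k$.

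Suppose first that $\mu\kappa'\le448$. Use the function of Lemma 5.2 with $\theta_i\equiv\theta=1/(2\sqrt{\mathcal L\kappa'})$. Then $a\in\ell^2$, and letting $k\to\infty$ in (15) gives $\|x\|\le768\kappa'\|\nabla f(x)\|$ for all $x$. At the $k$th query, (22) gives $\|x\|\ge R_{m+k}=\kappa'(1-\theta)^{m+k-1}$. The estimate follows because $1/\theta\asymp\mathcal K(\kappa)$ in this case.

Suppose next that $\mu\kappa'>448$. Use the function of Lemma 5.3 with $s_*=1$ and $K=\infty$. All $q_k$ equal
$$q=\lfloor m\alpha^2\kappa'^2/192\rfloor\asymp\mathcal K(\kappa).$$
We have $b\in\ell^2$. The matrix $P$ is a bounded operator whose inverse is the same tridiagonal matrix without a last row and column. Hence (16)–(21) hold unchanged. The function is bounded below, and no point other than $0$ is stationary. The point $0$ is stationary, since $\psi(0)=0$ by (18) and $\|a\|\le2R$. By (19), (21) and (22), the $k$th gradient has norm greater than $\sigma_{m+k}\ge2^{-4-k/q}$.

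In both cases $\tilde f$ satisfies the error bound with constant $\kappa$ and has a single stationary value. So Assumption 4.1 holds. □

Since $\|\nabla\tilde f(z)\|\le\mathcal L\operatorname{dist}(z,\Omega^*)$ and $\|\nabla\tilde f(z)\|^2\le2\mathcal L(\tilde f(z)-\inf\tilde f)$, the same obstruction applies to the iterates and to the objective values.

## 6. Conclusion

Under the Luo–Tseng conditions, the optimal number of gradient evaluations per halving of the error is of order $\sqrt{\mathcal L\kappa}\,(1+\mu\kappa)^{3/2}$. For a general error bound to the solution set, the optimal complexity is the integral of this quantity over the logarithmic residual scale. One method attains both without knowing the constants, and it keeps the $\mathcal O(1/k^2)$ rate on convex problems. This replaces the qualitative linear convergence theorem of [20] by a sharp one, obtained with a different algorithm.

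The lower bounds concern deterministic methods and dimension-free guarantees. They do not exclude faster rates in a fixed dimension or under additional smoothness. We have not optimized the absolute constants or tested the method numerically.
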